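# Tight Approximation Bounds for the Risk-Adjusted Multistage Stochastic Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric facility location with penalties on an explicitly given scenario tree, with any number of stages and arbitrary node-dependent opening costs. The objective is the conditional value-at-risk of the total cost at level $\alpha$. We give a randomized polynomial-time $O\big(\sqrt{\log(2/(1-\alpha))}\big)$-approximation algorithm. We also prove that, for every fixed $\alpha$ close to 1, it is NP-hard to improve this ratio by more than an absolute constant factor, even on the real line. The algorithm rounds a strengthened LP. The natural LP has integrality gap $\Omega(\log(1/(1-\alpha)))$.

**Keywords** Facility location · Multistage stochastic optimization · Conditional value-at-risk · LP-rounding · Hardness of approximation

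**Mathematics Subject Classification** 90C15 · 90C27 · 68W25 · 68Q17

## 1 Introduction

The metric *facility location problem* (FLP) asks for a set of facilities minimizing the opening cost plus the distances from the clients to their nearest open facilities. Shmoys et al. [16] give the first constant approximation ratio. Guha and Khuller [5] prove a hardness threshold of $1.463\ldots$, which has recently been attained (see [6]). In the *facility location problem with penalties* of Charikar et al. [3], a client may be left unserved at a given price.

In the *stochastic facility location problem*, demands and prices are revealed in stages, and the expected cost is minimized. For two stages, Ravi and Sinha [13] obtain the ratio 8, and Byrka and Srinivasan [1] obtain 2.2975. For $T$ stages, Swamy and Shmoys [18] obtain a ratio linear in $T$. The dependence on $T$ is removed in [1] for set cover and vertex cover. Lattanzi et al. [9] study the related task of rounding a fractional FLP solution online when opening costs do not change.

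The *risk-adjusted* problem of So et al. [17] replaces the expectation by the conditional value-at-risk at a level $\alpha\in[0,1)$, that is, by the mean cost of the worst $1-\alpha$ fraction of the outcomes. They give an 8-approximation for two stages. Shao and Xu [15] add penalties and obtain the ratio 6. Their rounding loses a constant in every scenario, so the ratio does not depend on $\alpha$. With more stages, rounding stage by stage loses a factor proportional to $T$. Yu and Shen [19] treat a capacitated multistage model with stagewise risk measures, and their algorithms are asymptotically optimal in expanding markets. We know of no earlier bound for the risk of the total cost that depends on $\alpha$ alone.

We determine how much risk aversion costs in approximability. We consider the *risk-adjusted multistage stochastic facility location problem with penalties* (RMFLPP), which is the model of [15] on an explicit scenario tree of any depth with $N$ leaves. As in [15], opening costs may vary arbitrarily from node to node. We prove the following.

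- There is a randomized polynomial-time algorithm with ratio $O\big(\sqrt{\log(2\min\{N,1/(1-\alpha)\})}\big)$ (Theorem 4.1). This is a constant for each fixed $\alpha$, whatever the number of stages. For the worst-case objective it is $O(\sqrt{\log(2N)})$.
- For each fixed $\alpha$ close to 1, it is NP-hard to achieve a ratio below $\frac1{30}\big\lfloor\sqrt{\log_2(1/(1-\alpha))}\big\rfloor$, even on the line (Theorem 5.1). The number of stages in the hard instances depends on $\alpha$. Thus a ratio that is uniform in $\alpha$, as in [15, 17], is impossible for an unrestricted number of stages unless $\mathrm P=\mathrm{NP}$.
- The natural extension of the LP in [15] has integrality gap $\Omega(\log(1/(1-\alpha)))$ (Lemma 5.1), so it cannot certify the optimal ratio.

The square root arises as follows. Sampling the fractional solution at rate $C$ fails at a given place with probability $\exp(-\Omega(C))$. New valid inequalities let us take care of the entire future of one such place at cost about $\mathrm{OPT}$. A budget of $O(C)\cdot\mathrm{OPT}$ therefore absorbs $C$ failures, and more failures occur with probability $\exp(-\Omega(C^2))$.

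Sect. 2 contains the model and the relaxation. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Sect. 5 proves the lower bounds, and Sect. 6 lists some open questions.

## 2 Formulation

We are given a finite metric space $(X,c)$, a level $\alpha\in[0,1)$, and a rooted tree. The $N$ leaves are the *scenarios*, and scenario $s$ has probability $\pi_s>0$. Each node carries some offers and some requests. An *offer* $a$ allows a facility to be opened at a specified point, at that node, for the price $f_a\ge0$. A *request* $j$ is a client at a specified point, with demand $w_j>0$ and penalty $p_j\ge0$. It may use the facilities opened at its node or at an ancestor. All data are rational. Leaving out an offer is equivalent to giving it a prohibitive price.

We replace each node by a path, with the offers first, so that each node carries at most one offer or request. Let $n$ be the resulting number of nodes. We identify offers and requests with their nodes, and write $a\prec j$ if $a$ is a proper ancestor of $j$. We write $t^+=\max\{t,0\}$, denote closed balls by $B(o,r)$, and set $c(o,\emptyset)=\infty$.

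A *plan* is a set $S$ of offers. With $S_j:=\{a\in S:a\prec j\}$, its cost in scenario $s$ is
$$q_s(S):=\sum_{a\in S,\ a\preceq s}f_a+\sum_{j\preceq s}\min\{p_j,\ w_j\,c(j,S_j)\}.$$
The RMFLPP is to minimize $\varphi_\alpha(q(S))$, where
$$\varphi_\alpha(q):=\min_{\beta\ge0}\Big\{\beta+\frac1{1-\alpha}\sum_s\pi_s(q_s-\beta)^+\Big\}$$
is the conditional value-at-risk [14]. The optimal value is denoted by $\mathrm{OPT}$. Two stages, unit demands and equally likely scenarios give the model of [15].

By LP duality,
$$\varphi_\alpha(q)=\max\Big\{\sum_s\nu_sq_s:\ 0\le\nu_s\le\frac{\pi_s}{1-\alpha},\ \sum_s\nu_s\le1\Big\}.\tag{2.1}$$
Put $\kappa_s:=\min\{1,\pi_s/(1-\alpha)\}$ and $K:=\sum_s\kappa_s$, so that $1\le K\le\min\{N,1/(1-\alpha)\}$. The upper bound on $\nu_s$ in (2.1) may be replaced by $\kappa_s$. Dualizing again gives
$$\varphi_\alpha(q)=\min_{\beta\ge0}\Big\{\beta+\sum_s\kappa_s(q_s-\beta)^+\Big\}.\tag{2.2}$$

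Our relaxation uses *local problems*, in which a plan is judged only by its distance to one point. A local problem is given by an offer $a$, a point $g\in X$, and a radius $\rho\in\{c(g,o):o\in X\}\cup\{\infty\}$. A solution is a set $Q$ of offers $a'\succeq a$. Each offer in $Q$ is charged its price, and each request $j\succ a$ is charged
$$\chi_j:=\min\{p_j,\ w_j(\delta_j-c(g,j))^+\},\qquad \delta_j:=\min\{\rho,\ c(g,Q_j)\}.$$
For $s\succeq a$, let $\ell_s(Q)$ be the total charge on the path from $a$ to $s$. Let $\hat\ell_s(Q)$ be the same total with each charge rounded down to a multiple of $1/n$. Then $\hat\ell_s\le\ell_s\le\hat\ell_s+1$. Define
$$\Phi(a,g,\rho):=\min_Q\sum_{s\succeq a}\kappa_s(\hat\ell_s(Q)-1)^+,$$
and let $Q(a,g,\rho)$ be a minimizer.

The relaxation has opening variables $y_a\in[0,1]$, assignment variables $x_{aj}\ge0$, rejection variables $z_j\ge0$, and excess variables $e_s\ge0$. With $L_j:=\sum_{a\prec j}c(a,j)x_{aj}$, the constraints are
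$$\sum_{a\prec j}x_{aj}+z_j=1\quad\forall j,\qquad x_{aj}\le y_a\quad\forall a\prec j,\tag{2.3}$$
$$\sum_{a\preceq s}f_ay_a+\sum_{j\preceq s}(w_jL_j+p_jz_j)\le1+e_s\quad\forall s,\tag{2.4}$$
$$\sum_{a\preceq s}(f_a-1)^+y_a\le e_s\quad\forall s,\tag{2.5}$$
$$\sum_s\kappa_se_s\le1,\tag{2.6}$$
$$\sum_{s\succeq a}\kappa_se_s\ge\Phi(a,g,\rho)\Big(1-\sum_{a'\prec a:\ c(g,a')<\rho}y_{a'}\Big)\quad\forall(a,g,\rho).\tag{2.7}$$
Like the knapsack-cover inequalities [2], the constraints (2.7) bound what remains to be paid when certain items have not been bought.

**Lemma 2.1** *All the values $\Phi(a,g,\rho)$ and sets $Q(a,g,\rho)$ can be computed in polynomial time. If $\mathrm{OPT}\le1$, then (2.3)–(2.7) is feasible.*

*Proof* For $t,t'\ge0$ we have $(t+t'-1)^+=(t-1)^++(\min\{t,1\}+t'-1)^+$. We can therefore use dynamic programming on the tree. The state on entering a node $v$ has two parts: the distance from $g$ to the offers chosen so far, capped at $\rho$, and the accumulated rounded charge $t$, capped at 1. There are $O(n|X|)$ states. A rounded charge $t'$ at $v$ contributes $(t+t'-1)^+\sum_{s\succeq v}\kappa_s$ to the objective. Given the new state, the subtrees of the children are independent problems.

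Let $(x,y,z)$ encode an optimal plan $S$, and put $e_s:=(q_s(S)-1)^+$. Then (2.3)–(2.5) hold. The minimizing $\beta$ in (2.2) is at most $\mathrm{OPT}\le 1$, which gives (2.6).

If $S$ contains some $a'\prec a$ with $c(g,a')<\rho$, the right side of (2.7) is nonpositive. Otherwise take $Q:=\{a'\in S:a'\succeq a\}$. For $j\succ a$ we have $c(g,S_j)\ge\delta_j$, and hence $c(j,S_j)\ge(\delta_j-c(g,j))^+$. So $\hat\ell_s(Q)\le q_s(S)$ for all $s\succeq a$, and (2.7) follows. $\square$

## 3 Algorithm

The algorithm cuts the fractional solution into *tokens* of equal mass and samples them. Where the sample misses too often, it *reports* the tokens concerned. Reported tokens give rise to a few *anchors*, and each anchor is handled by a local problem.

Let $C\ge2$ be the least integer with $2^{C^2}\ge K$. Let $b$ be the least power of 4 with $b\ge\max\{n,8C\}$. An offer $a$ is represented by $\lfloor16by_a\rfloor$ tokens in a fixed order, each with the location and price of $a$. To open a token means to put its offer in the plan.

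The tokens are processed from the root downwards. A token sees only the *earlier* tokens, namely those before it on its own path, and the state they have produced. All ties are broken by a fixed order.

We use two procedures. The first receives tokens one at a time and has a parameter $\lambda\ge1$.

**Procedure 3.1** (Sampling) The levels are $l=0,1,\dots,\log_4b$. Put $b_l:=b/2^l$. On receiving a token $\tau$, do the following.

1. Draw independent bits $\xi_l(\tau)$ with $\Pr[\xi_l(\tau)=1]=\min\{1,4^l\lambda/b\}$.
2. Put $d_0(\tau):=0$. For $l\ge1$, let $W_l(\tau)$ consist of the $b_{l-1}$ previously received tokens $\sigma$ with the smallest values of $c(\tau,\sigma)+d_{l-1}(\sigma)$. Let $d_l(\tau)$ be the largest of these values. If there are too few previous tokens, put $d_l(\tau):=\infty$.
3. Open $\tau$ if $\xi_0(\tau)=1$ (a *base opening*). Also open $\tau$ if, for some $l\ge1$, we have $d_l(\tau)<\infty$, $\xi_l(\tau)=1$, and $\xi_{l-1}=0$ throughout $W_l(\tau)$ (a *repair*).

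The second procedure is a form of online rounding with uniform opening costs, for which a constant loss is due to Lattanzi et al. [9]. We prove the version that we need in Lemma 4.2.

**Procedure 3.2** (Anchoring) For $o\in X$, let $R(o)$ and $r(o)$ be the least radii of balls about $o$ containing at least $b/2$ and $b/4$ reported tokens, respectively. They are $\infty$ if no such ball exists. While some $o$ with $R(o)<\infty$ has no anchor within distance $40R(o)$, create an anchor at a point $g\in X$ minimizing $c(o,g)+4r(g)$.

The chosen point satisfies
$$c(o,g)+4r(g)\le4r(o)\le4R(o).\tag{3.1}$$
So it was not an anchor before, and the loop ends after at most $|X|$ iterations.

**Algorithm 3.1**

**Step 1** If opening all offers of price zero has objective value zero, output this plan. Otherwise let $\Lambda$ be $\min_s\pi_s$ times the least positive number among the $f_a$, $p_j$ and $w_jc(a,j)$. Double $\Lambda$ until (2.3)–(2.7) is feasible for the instance with all costs divided by $\Lambda$. Keep this scaling and a feasible solution $(x,y,z,e)$.

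**Step 2** Call an offer $a$ *late* if $f_a>2$ or $\sum_{a'\preceq a}f_{a'}y_{a'}>2$. Call any other offer *cheap* if $f_a\le1/C$, and *medium* otherwise. Tokens inherit these classes. Draw independent thresholds $U_1,U_2,\dots$ uniformly from $(0,1]$, and set a *meter* to zero.

**Step 3** Process each token $\tau$ according to its class, and then run Procedure 3.2.

- **Case 1** $\tau$ is late. Pass it to a copy of Procedure 3.1 with $\lambda=1$.
- **Case 2** $\tau$ is medium. Report it.
- **Case 3** $\tau$ is cheap. Independently, with probability $8C/b$, *select* and open it. If there are at least $b$ earlier cheap tokens, let $W(\tau)$ be the $b$ nearest ones. Call $\tau$ *exposed* if $W(\tau)$ exists, contains no selected token, and contains fewer than $b/2$ reported tokens. If $\tau$ is exposed, do both of the following.
  - Pass $\tau$ to a second copy of Procedure 3.1, with $\lambda=2C^2$.
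  - Add $\eta_\tau:=C^2f_\tau/b$ to the meter. If the meter has been reset $i-1$ times and is now at least $U_i$, report all of $W(\tau)$ and reset the meter to zero.

**Step 4** Consider each anchor $g$, created while processing a token of an offer $a$. Its *radius* is
$$\rho:=\min\Big\{r:\sum_{a'\prec a:\ c(g,a')\le r}y_{a'}\ge\tfrac12\Big\},$$
with $\min\emptyset=\infty$. Open $Q(a,g,\rho)$. On every path down from $a$, also open the first offer $a'\succeq a$ with $f_{a'}\le2$ and $c(g,a')\le242\rho$, if there is one.

**Step 5** Output the set $S$ of opened offers.

The initial $\Lambda$ is at most $\mathrm{OPT}$. By Lemma 2.1, the final one is at most $2\,\mathrm{OPT}$. The thresholds can be drawn on the grid given by a common denominator of the $\eta_\tau$ without changing the distribution of the output. Hence the algorithm runs in polynomial time.

## 4 Analysis

Lemmas 4.1–4.2 treat the two procedures, and Lemma 4.3 bounds the number of anchors. Lemmas 4.4–4.6 then bound the three parts of the cost. All hidden constants are absolute, and expectations refer to the random choices of the algorithm.

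**Lemma 4.1** *Run Procedure 3.1 on a fixed sequence of tokens.*

(i) *The base openings are independent, and each has probability at most $\lambda/b$. Each token is opened by a repair with probability $O(\lambda\exp(-\lambda)/b)$.*

(ii) *Once $2b$ tokens in $B(o,r)$ have been received, some token is open within distance $(1+2m)r$ of $o$, where $m\ge0$ is random and $\mathbb E m\le2\exp(-\lambda)$.*

*Proof* The sets $W_l(\tau)$ are not random. The bits $\xi_l$ vanish throughout a fixed set of $b_l$ tokens with probability at most $\exp(-2^l\lambda)$. So a repair has probability at most $\sum_{l\ge1}(4^l\lambda/b)\exp(-2^{l-1}\lambda)$, which gives (i).

Suppose that $\xi_l(\tau)=1$ and $d_l(\tau)<\infty$. Either $\tau$ is opened, or $l\ge1$ and some $\sigma\in W_l(\tau)$ has $\xi_{l-1}(\sigma)=1$. By induction on $l$, some token no later than $\tau$ is open within distance $d_l(\tau)$ of $\tau$.

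Cut the tokens in $B(o,r)$, in order of arrival, into blocks of sizes $b_0,b_1,\dots$. These sizes sum to less than $2b$. By induction, $d_l(\tau)\le2lr$ for every $\tau$ in block $l$. Let $m$ be the first $l$ such that block $l$ contains a token with $\xi_l=1$. It exists because all bits of the last level equal 1. Then some token is open within $(1+2m)r$ of $o$, and $\mathbb Em\le\sum_{l\ge0}\exp(-2^l\lambda)\le2\exp(-\lambda)$. $\square$

**Lemma 4.2** *If $m$ tokens are reported on a path, then at most $8m/b$ anchors are created on it.*

*Proof* Number the anchors $g_1,g_2,\dots$ in order of creation. Let $o_i$ be the point that caused $g_i$, and let $R_i=R(o_i)$ and $r_i=r(g_i)$ at that moment. Then
$$c(g_i,o_k)>40R_k\qquad\text{for }i<k.\tag{4.1}$$
Call $B(g_i,r_i)$ the *core* of $i$. By (3.1), it lies in $B_i:=B(o_i,4R_i)$. Working backwards from the last anchor, define
$$V_i:=B_i\cup\bigcup\{V_k:\ k>i,\ V_k\cap B_i\ne\emptyset\}.$$
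Two facts follow by backward induction on $i$.

First, $V_i\subseteq B(o_i,8R_i)$. Indeed, if $k>i$ and $V_k$ meets $B_i$, then (4.1) gives $40R_k<8R_i+8R_k$. So $V_k$ has diameter at most $16R_k\le4R_i$.

Second, for $k>i$, the set $V_k$ is either contained in $V_i$ or disjoint from it. This is clear if $V_k$ meets $B_i$. Otherwise, suppose that it meets a set $V_{k'}$ in the union defining $V_i$. These two sets are nested by induction. As $V_{k'}$ meets $B_i$ and $V_k$ does not, we get $V_k\subseteq V_{k'}\subseteq V_i$.

Let the parent of $k$ be the largest $i<k$ with $V_k\subseteq V_i$, if there is one. In the resulting forest, two nodes have disjoint sets $V$ unless one is an ancestor of the other. We count two kinds of nodes.

*Case 1.* The core of $i$ is disjoint from $V_k$ for every child $k$ of $i$.

The cores of such nodes are pairwise disjoint, and each contains at least $b/4$ reported tokens. There are at most $4m/b$ such nodes.

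*Case 2.* The core of $i$ meets $V_k$ for some child $k$, which we fix.

Then $c(g_i,o_k)\le r_i+8R_k$. Suppose that $B(o_k,R_k)$ already contained $b/4$ reported tokens when $g_i$ was created. The choice of $g_i$ gives
$$c(o_i,g_i)+4r_i\le c(o_i,o_k)+4R_k,$$
so $4r_i\le c(g_i,o_k)+4R_k\le r_i+12R_k$. Hence $r_i\le4R_k$ and $c(g_i,o_k)\le12R_k$, contradicting (4.1).

Thus more than $b/4$ tokens in $B(o_k,R_k)$ were reported between the creations of $g_i$ and $g_k$. Assign them to $i$. Take two such pairs $(i,k)$ and $(i',k')$ with $i\ne i'$, so that $k\neq k'$. If $k$ is an ancestor of $k'$, then $k\le i'$ and the two time intervals are disjoint. The reverse case is symmetric. In the remaining case, $V_k\cap V_{k'}=\emptyset$. No token is assigned twice, so there are at most $4m/b$ such nodes. $\square$

Fix a scenario $s$. Let $Z$ be the number of resets and $A_s$ the number of anchors on its path. By Step 2, the tokens on this path satisfy
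$$\sum_{\tau\text{ not late}}f_\tau\le32b.\tag{4.2}$$

**Lemma 4.3** *For every integer $k\ge1$, we have $\Pr[Z\ge k]\le\exp(-Ck)$. Moreover,*
$$\sum_{\tau\text{ exposed}}\eta_\tau\le2Z+1,\qquad A_s\le256C+8Z.$$

*Proof* Fix cheap tokens $\tau_1,\dots,\tau_k$ on the path, and consider the event that they cause the first $k$ resets. It can occur only if each $W(\tau_i)$ has more than $b/2$ tokens outside $W(\tau_1)\cup\dots\cup W(\tau_{i-1})$. In that case $\bigcup_iW(\tau_i)$ is a fixed set of at least $kb/2$ tokens. None of them may be selected, which has probability at most $\exp(-4Ck)$.

Now condition on all selections. If $\tau_1,\dots,\tau_{i-1}$ cause the first $i-1$ resets, then the reported cheap tokens are determined until the next reset. So are the exposed tokens and the values of the meter. Hence $\tau_i$ causes the next reset only if $U_i$ lies in an interval of length $\eta_{\tau_i}$, which is determined by the selections and the fixed tokens. The event therefore has probability at most $\exp(-4Ck)\prod_i\eta_{\tau_i}$.

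By (4.2), the numbers $\eta_\tau$ of the cheap tokens sum to at most $32C^2$. Summing over all tuples and using $C\ge2$, we get
$$\Pr[Z\ge k]\le\big(32C^2\exp(-4C)\big)^k\le\exp(-Ck).$$

Since $\eta_\tau\le1$, the meter is at most 2 at each reset, and it is below 1 at the end. This gives the second claim. By (4.2), there are at most $32bC$ medium tokens. So at most $32bC+bZ$ tokens are reported, and Lemma 4.2 gives the last claim. $\square$

Call a nonnegative random variable *small* (for $s$) if its expectation is $O(\exp(-C^2)+e_s)$. By Lemma 4.3, $(Z-C)^+$ is small. Consequently,
$$\mathbb EA_s=O(C),\qquad A_s\le O(C)+\text{a small variable}.\tag{4.3}$$

We also need two facts about the late offers on the path:
$$\sum_{a\text{ late}}f_ay_a\le2e_s,\qquad\text{and}\qquad e_s\ge\tfrac18\ \text{ if there are at least }2b\text{ late tokens}.\tag{4.4}$$
If $\sum_{a\preceq s}f_ay_a>2$, then $e_s>1$ and both follow from (2.4). Otherwise every late offer on the path has $f_a>2$, and both follow from (2.5).

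**Lemma 4.4** *The price paid in scenario $s$ for the openings of Step 3 is at most $O(C)$ plus a small variable.*

*Proof* If $Y$ is a sum of independent variables with values in $[0,1/C]$, then $\mathbb E\exp(CY)\le\exp(2C\,\mathbb EY)$. Since $t^+\le\exp(Ct)$, it follows that
$$\mathbb E(Y-2\mathbb EY-C)^+\le\exp(-C^2).\tag{4.5}$$
The total price of the selected tokens is such a sum. Its mean is at most $256C$ by (4.2).

Condition on the selections and the thresholds. This fixes $Z$ and the sequence of exposed tokens, and leaves the bits of Procedure 3.1 independent. The base openings of exposed tokens have mean price at most $2\sum_{\tau\text{ exposed}}\eta_\tau\le4Z+2$. By (4.5), their price is at most $8Z+4+C$ plus a small variable, and we have $Z\le C+(Z-C)^+$.

By Lemma 4.1(i) and (4.2), the repairs of exposed tokens have expected price $O(C^2\exp(-2C^2))$, so their price is small. Finally, each late token is opened with probability $O(1/b)$. The price of these openings is small by (4.4). $\square$

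For an anchor with data $(a,g,\rho)$, we evaluate $\chi_j$, $\ell_s$ and $\hat\ell_s$ at $Q(a,g,\rho)$.

**Lemma 4.5** *The connection and penalty cost in scenario $s$ is at most $O(C)$, plus a small variable, plus $242$ times the sum of the charges $\chi_j$ over the anchors and requests on the path.*

*Proof* A request with $z_j>1/4$ costs at most $4p_jz_j$. Consider a request $j\preceq s$ with $z_j\le1/4$. For $o\in X$, let $\Delta(o)$ be the least radius of a ball about $o$ containing at least $6b$ tokens that precede $j$.

Offers of total $y$-value at least $1/2$ have at least $8b-n\ge6b$ tokens. Markov's inequality and (2.3), as in the filtering of [16], therefore give $\Delta(j)\le4L_j$. Choose $o$ minimizing $c(j,o)+240\Delta(o)$, and put $r:=\Delta(o)$. Then
$$c(j,o)+240r\le960L_j,\qquad \Delta(g)\ge r/2\quad\text{whenever }c(o,g)\le120r.\tag{4.6}$$

Call $j$ *anchored* if the following holds for some cheap or medium token $\tau\in B(o,r)$ preceding $j$: once $\tau$ has been processed, there is an anchor $g$ with $c(o,g)\le120r$.

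Suppose that $j$ is anchored, and let $(a,g,\rho)$ be the data of this anchor. The definition of $\rho$ and (4.6) give $\rho\ge\Delta(g)\ge r/2$. So $c(g,\tau)\le121r\le242\rho$. The offer of $\tau$ is $a$ or a descendant of $a$, it precedes $j$, and its price is at most 2. Hence Step 4 opens an offer before $j$ within distance $242\rho$ of $g$. It also opens $Q(a,g,\rho)$. Thus $c(g,S_j)\le242\delta_j$, and
$$c(j,S_j)\le243\,c(j,g)+242(\delta_j-c(j,g))^+.$$
By (4.6), $c(j,g)\le960L_j$. So an anchored request costs at most $O(w_jL_j)+242\chi_j$.

At least one of the following cases applies to the tokens in $B(o,r)$ that precede $j$. Which cases apply is not random.

*Case 1.* At least $2b$ are late.

By Lemma 4.1(ii), $c(j,S_j)=O(L_j)(1+m_j)$ with $\mathbb Em_j\le1$. By (4.4), $e_s\ge1/8$.

*Case 2.* At least $b$ are medium.

After the last of them is reported, $R(o)\le r$. So $j$ is anchored.

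*Case 3.* At least $3b$ are cheap.

Condition on the selections and thresholds. Each of these tokens $\tau$ after the first $b$ has $W(\tau)\subseteq B(\tau,2r)\subseteq B(o,3r)$. If one such $W(\tau)$ contains a selected token, then $c(j,S_j)=O(L_j)$. If one contains at least $b/2$ reported tokens when $\tau$ is processed, then $R(o)\le3r$ and $j$ is anchored. Otherwise $2b$ of these tokens are exposed. Lemma 4.1(ii) then gives $c(j,S_j)=O(L_j)(1+m_j)$, where $m_j$ has conditional mean at most $2\exp(-2C^2)$.

Put $m_j:=0$ wherever it has not been defined. By (2.4), the terms $O(w_jL_j+p_jz_j)$ sum to $O(1+e_s)$. The expectation of $\sum_jw_jL_jm_j$ is at most $1+e_s\le9e_s$ if Case 1 occurs on the path. Otherwise it is at most $2\exp(-2C^2)(1+e_s)$. In both situations this sum is small. $\square$

Let $E_s$ be the sum of $(\hat\ell_s-1)^+$ over the anchors on the path to $s$.

**Lemma 4.6** *We have $\sum_s\kappa_s\,\mathbb EE_s=O(C)$.*

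*Proof* An anchor created at an offer $a$ is common to all scenarios $s\succeq a$. By the definition of its radius, the last factor in (2.7) is at least $1/2$. Summing over all anchors in the tree gives
$$\sum_s\kappa_sE_s=\sum_{\text{anchors}}\Phi(a,g,\rho)\le2\sum_{\text{anchors}}\ \sum_{s\succeq a}\kappa_se_s=2\sum_s\kappa_se_sA_s.$$
Now take expectations and apply (4.3) and (2.6). $\square$

These bounds combine to give the first main result.

**Theorem 4.1** *For any number of stages and any $\alpha\in[0,1)$, Algorithm 3.1 runs in polynomial time and returns a plan $S$ for the RMFLPP with*
$$\mathbb E\,\varphi_\alpha(q(S))\le O\Big(\sqrt{\log\big(2\min\{N,\ 1/(1-\alpha)\}\big)}\Big)\cdot\mathrm{OPT}.$$

*Proof* In scenario $s$, the openings of an anchor in Step 4 and its charges in Lemma 4.5 total at most
$$2+242\ell_s\le486+242(\hat\ell_s-1)^+.$$
By (4.3) and Lemmas 4.4–4.5, there are an absolute constant $\gamma$ and small variables $D_s$ such that
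$$q_s(S)\le\gamma C+D_s+242E_s\qquad\text{for all }s.$$
Take $\beta=\gamma C$ in (2.2). Lemma 4.6 and (2.6) yield
$$\mathbb E\,\varphi_\alpha(q(S))\le\gamma C+O\Big(K\exp(-C^2)+\sum_s\kappa_se_s\Big)+O(C)=O(C).$$
In the original units, this is $O(C)\Lambda=O(C)\cdot\mathrm{OPT}$. Finally, $C=O(\sqrt{\log(2K)})$. $\square$

Taking $\pi_s=1/N$ and $\alpha=1-1/N$ gives the ratio $O(\sqrt{\log(2N)})$ for minimizing $\max_sq_s(S)$.

## 5 Lower Bounds

We first describe a gadget and derive the integrality gap in Lemma 5.1. We then give the reduction and analyze it in Lemmas 5.3–5.5.

Let $h\ge2$ be an integer. A *ladder* of length $m$ with center $o\in\mathbb R$ uses independent fair bits $x_1,\dots,x_m$. Put
$$k_t:=2^m+\sum_{i<t}(2x_i-1)2^{m-i}\ge1,\qquad t=1,\dots,m+1.$$
In its $t$th stage, the ladder makes an offer at $o+h^{-k_t}$. The bit $x_t$ is revealed after the decision on this offer. At the end, there is a request at $o$ with demand $h^{k_{m+1}}$. The placement follows the halving adversary for learning a threshold [10].

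Call offer $t$ *spoiled* if $x_t=1$. The difference $k_{m+1}-k_t$ is at least $1$ if $x_t=1$, and at most $-1$ if $x_t=0$. So serving the request costs at least $h$ from a spoiled offer, and at most $1/h$ from an unspoiled one.

The *natural relaxation*, which extends the LP of [15], minimizes $\varphi_\alpha$ of the left sides of (2.4) subject to (2.3).

**Lemma 5.1** *If $1-\alpha\le4^{-h}$, the natural relaxation has integrality gap at least $h/3$, even on the line.*

*Proof* Take a ladder of length $2h$ with prices 1 and penalty $h$. Let the request appear only if at least $h$ offers are unspoiled. The solution $y\equiv1/h$ costs at most 3 in every scenario.

For any plan, there is a scenario in which exactly the opened offers are spoiled. In it, the plan either opens at least $h$ offers or pays $h$ for the request. This scenario has probability $4^{-h}$, so $\mathrm{OPT}\ge h$ by (2.1). $\square$

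A *2-to-1 game* is a bipartite multigraph with a probability distribution on its edges. Each edge $e=(u,v)$ has a two-to-one map $\sigma_e:[2M]\to[M]$. A labeling $\lambda$ gives each left vertex a label in $[2M]$ and each right vertex a label in $[M]$. It satisfies $e$ if $\sigma_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. We use the 2-to-1 games theorem.

**Lemma 5.2** ([4, 8]) *For every $\varepsilon>0$ there is an $M$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.*

Fix a rational $\alpha$ with $h:=\big\lfloor\sqrt{\log_2(1/(1-\alpha))}\big\rfloor\ge2$, and put $\theta:=h^{-2}$. Given a game, a *round* with a prescribed center runs as follows.

1. An edge $e=(u,v)$ is drawn, and only $u$ is revealed.
2. A ladder of length $2Mh$ is run, with prices $1/h$ and penalty 1. Its offers form $2M$ consecutive blocks of size $h$, one for each label of $u$. Let $G_l\in\{0,\dots,h\}$ be the number of consecutive spoiled offers at the start of block $l$.
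3. For $i\in[M]$, put $Y_i:=\sum_{l:\sigma_e(l)=i}G_l$. Obtain $\hat Y$ from $Y$ by replacing each coordinate with $\infty$, independently with probability $\theta$. The edge and $\hat Y$ are now revealed. The *symbol* of the round is $(v,\hat Y)$.

Let $\mu$ be the law of the symbol. Given the edge, the $Y_i$ are independent, and their common law does not depend on the edge.

A *word* $\omega$ is a sequence of between $0$ and $h-1$ symbols, and $\mu(\omega)$ is the product of their probabilities. Each word gets its own even integer as its center.

The instance is as follows. At the root, the center of each word $\omega$ is offered at price $\mu(\omega)$. Then $h$ rounds are run with independent randomness. Each round uses the center of the word formed by the symbols of the previous rounds. The $h$ requests are placed at the leaves.

For fixed $\alpha$ and $M$, the instance has polynomial size and a constant number of stages. A request can cost less than 1 only if it uses the root offer at its own center or an unspoiled offer of its own round.

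**Lemma 5.3** *If the game has value at least $1-\varepsilon$ and $\varepsilon\le(1-\alpha)/(2h^2)$, then $\mathrm{OPT}\le15$.*

*Proof* Let $\lambda$ be an optimal labeling. The *score* of a symbol $(v,\hat Y)$ is $\hat Y_{\lambda(v)}$. Call a word *marked* if its scores sum to at least $4h$.

Each $G_l$ is a truncated geometric variable, with mean at most 1 and variance at most 2. Before the replacements by $\infty$, the total score of a random word of a given length thus has mean at most $2h$ and variance at most $4h$. By Chebyshev's inequality, the word is marked with probability at most $h\theta+4h/(2h)^2=2/h$. We open the centers of all marked words at the root, at a total price of at most 2.

A round with a marked word then costs nothing. In any other round, we open the offers of block $\lambda(u)$ in order, until one turns out to be unspoiled or the block ends. Write $G:=G_{\lambda(u)}$. Including its request, the round costs at most $(G+2)/h$ if $G<h$, and at most 2 if $G=h$. In both cases the cost is at most $\min\{2,(2G+2)/h\}$.

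Suppose that $\lambda$ satisfies all $h$ drawn edges. Then $G$ is at most the score of its round. The rounds with unmarked words form an initial segment. Their values of $G$, except the last, sum to less than $4h$, and the last is at most $h$. So the scenario costs at most $2+10+2=14$.

The other scenarios have total probability at most $h\varepsilon$ and cost at most $2+2h$. Taking $\beta=14$ gives $\mathrm{OPT}\le14+2h^2\varepsilon/(1-\alpha)\le15$. $\square$

For the converse, fix any plan. Define a *tilted* distribution $\tilde P$ on the scenarios by one change to the process. If the plan opens an offer of a ladder, and fewer than $h$ bits have been forced in the current round, then the bit of this offer is *forced* to be 1. Each forced bit doubles the likelihood of the outcome, so
$$\tilde P(s)\le2^{h^2}\pi_s\le\frac{\pi_s}{1-\alpha}.\tag{5.1}$$

The next lemma shows that the symbols hardly reveal the tilt. Its proof uses the influence decoding of Khot et al. [7] and two standard tools [11, Chaps. 8–9].

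- The Efron–Stein decomposition writes a function of independent variables as an orthogonal sum $\sum_Ig_I$. The term $g_I$ depends only on the variables in $I$ and has mean zero in each of them.
- Bonami's lemma states that $\mathbb EH^4\le9^d(\mathbb EH^2)^2$ for every polynomial $H$ of degree at most $d$ in independent uniform signs.

**Lemma 5.4** *There is an $\varepsilon_0>0$, depending only on $h$, with the following property. If the game has value at most $\varepsilon_0$, then under $\tilde P$, given any history before a round, the law of its symbol is within total variation distance $1/(2h)$ of $\mu$.*

*Proof* Let $g_v(\hat Y)\in[0,1]$ be any function of the symbol. We must show that $\tilde{\mathbb E}g-\mathbb Eg\le1/(2h)$. Here $\tilde{\mathbb E}$ refers to the tilted round, while $\mathbb E$ and the $L_2$-norm $\|\cdot\|$ refer to the original one. An integer $k$ and a number $\zeta>0$ will be chosen at the end.

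Let $g_v=\sum_{I\subseteq[M]}g_{v,I}$ be the Efron–Stein decomposition, and put $\psi_{v,I}(Y):=\mathbb E[g_{v,I}(\hat Y)\mid Y]$. If a function $\phi(\hat Y_i)$ has mean zero, then
$$\mathbb E[\phi(\hat Y_i)\mid Y_i]=(1-\theta)\big(\phi(Y_i)-\mathbb E\phi(Y_i)\big).$$
This has mean zero and squared norm at most $(1-\theta)\|\phi(\hat Y_i)\|^2$. Applying this in each coordinate shows that the $\psi_{v,I}$ are orthogonal and that $\|\psi_{v,I}\|^2\le(1-\theta)^{|I|}\|g_{v,I}\|^2$. Define
$$\mathrm{Inf}_v(i):=\sum_{I\ni i,\ |I|\le k}\|\psi_{v,I}\|^2,\qquad J_v:=\{i:\mathrm{Inf}_v(i)\ge\zeta\}.$$
The influences sum to at most $k$, so $|J_v|\le k/\zeta$.

Condition on the edge $e=(u,v)$. The tilted law of the bits depends on $e$ only through $u$, and has density at most $2^h$. The replacements by $\infty$ are not affected by the tilt. With $H:=\sum_{1\le|I|\le k}\psi_{v,I}(Y)$, we therefore have
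$$\tilde{\mathbb E}g_v-\mathbb Eg_v\le\tilde{\mathbb E}H+2^h(1-\theta)^{k/2}.\tag{5.2}$$

Each $Y_i$ depends on $2h$ bits. So $H$ is a multilinear polynomial of degree at most $2hk$ in the signs $2x_t-1$, with no constant term. Grouping its monomials by their last variable gives
$$H=\sum_t(2x_t-1)H_t(x_1,\dots,x_{t-1}),\qquad\sum_t\|H_t\|^2=\|H\|^2\le1.$$
Let $i(t):=\sigma_e(l)$, where $l$ is the block containing $t$. Only the terms $\psi_{v,I}$ with $i(t)\in I$ depend on $x_t$. Hence $\|H_t\|^2\le\mathrm{Inf}_v(i(t))$.

Let $F$ be the set of forced positions, so that $|F|\le h$. Whether $t\in F$ is determined by the earlier bits, and an unforced bit is fair. It follows that
$$\tilde{\mathbb E}H=\tilde{\mathbb E}\sum_{t\in F}H_t.$$
Put $T_e:=\{t:i(t)\in J_v\}$. For the positions outside $T_e$, Bonami's lemma gives
$$\tilde{\mathbb E}\sum_{t\in F\setminus T_e}|H_t|\le h2^h\,\mathbb E\max_{t\notin T_e}|H_t|\le h2^h\Big(\sum_{t\notin T_e}\mathbb EH_t^4\Big)^{1/4}\le h2^h(9^{2hk}\zeta)^{1/4}.\tag{5.3}$$
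For the positions in $T_e$, the Cauchy–Schwarz inequality gives
$$\tilde{\mathbb E}\sum_{t\in F\cap T_e}|H_t|\le\Big(\tilde{\mathbb E}|F\cap T_e|\cdot\tilde{\mathbb E}\sum_tH_t^2\Big)^{1/2}\le\big(2^h\,\tilde{\mathbb E}|F\cap T_e|\big)^{1/2}.\tag{5.4}$$

Now label the game at random. For each $u$, run the tilted ladder and use the block of a uniformly random element of $F$. For each $v$, use a uniformly random element of $J_v$. When a set is empty, use any label. The edge $e$ is satisfied with probability at least $\frac{\zeta}{hk}\tilde{\mathbb E}|F\cap T_e|$. So the average of $\tilde{\mathbb E}|F\cap T_e|$ over the edges is at most $hk\varepsilon_0/\zeta$.

Averaging (5.2)–(5.4) over the edges and using concavity of the square root, we obtain
$$\tilde{\mathbb E}g-\mathbb Eg\le2^h(1-\theta)^{k/2}+h2^h(9^{2hk}\zeta)^{1/4}+(2^hhk\varepsilon_0/\zeta)^{1/2}.$$
Choose $k$, then $\zeta$, and then $\varepsilon_0$, so that each term is at most $1/(6h)$. None of these choices depends on $M$. $\square$

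**Lemma 5.5** *If the game has value at most $\varepsilon_0$, then $\mathrm{OPT}\ge h/2$.*

*Proof* For $0\le t<h$, let $P_t$ be the total $\mu$-measure of the words of length $t$ whose centers the plan opens at the root. The plan pays $\sum_tP_t$ there.

Under $\tilde P$, every round whose center was not opened at the root costs at least 1. Indeed, either the plan opens at least $h$ offers in it, or all the offers it opens are spoiled and the request costs 1.

By Lemma 5.4 and a coupling round by round, the law of the first $t$ symbols is within total variation distance $t/(2h)\le1/2$ of the product law. So the center of round $t+1$ is unopened with probability at least $1/2-P_t$. The expected total cost under $\tilde P$ is therefore at least
$$\sum_{t=0}^{h-1}P_t+\sum_{t=0}^{h-1}\Big(\frac12-P_t\Big)=\frac h2.$$
By (5.1) and (2.1), this is a lower bound on the objective value of the plan. $\square$

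This gives the second main result.

**Theorem 5.1** *Fix a rational $\alpha<1$ such that $h=\big\lfloor\sqrt{\log_2(1/(1-\alpha))}\big\rfloor>30$. It is NP-hard to approximate the RMFLPP at level $\alpha$ within any ratio smaller than $h/30$. This holds on the real line, with unit demands, with all requests in the last stage, and with a number of stages depending only on $\alpha$.*

*Proof* Apply Lemma 5.2 with $\varepsilon=\min\{\varepsilon_0,(1-\alpha)/(2h^2)\}$. By Lemmas 5.3 and 5.5, it is NP-hard to distinguish $\mathrm{OPT}\le15$ from $\mathrm{OPT}\ge h/2$. Every demand $w$ is an integer bounded in terms of $\alpha$. Its request can be replaced by $w$ requests at the same point, each with demand 1 and penalty $1/w$. $\square$

## 6 Discussion

By Theorems 4.1 and 5.1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best randomized polynomial-time ratio for the RMFLPP is $\Theta\big(\sqrt{\log(1/(1-\alpha))}\big)$ as $\alpha\to1$.

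A version of Lemma 5.2 with value 1 in place of $1-\varepsilon$ has recently been announced [12]. With that version, the plan in Lemma 5.3 costs at most 14 in every scenario. The worst-case objective then has no constant approximation ratio unless $\mathrm P=\mathrm{NP}$. Our two theorems do not depend on [12].

Several questions remain. We do not know the optimal ratio as a function of the number of stages, or of $N$ alone. The hard instances use prices that both fall and rise, so a better ratio may be possible when prices never decrease. It would also be of interest to derandomize Algorithm 3.1, and to extend it to scenario trees that can only be sampled.
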